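# A Golden-Ratio Threshold for Data Association by Distributed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus protocol of Leonardos, Zhou and Daniilidis labels $m$ targets consistently by averaging doubly stochastic matrices over a sensor graph, with the labels of one anchor sensor held fixed. We ask what fraction of wrong matches it can tolerate when the graph may be designed freely. For fixed $m$ and independent, identically distributed errors that treat all targets alike, the answer is
$$q^*=\frac{m-1}{m}\cdot\frac{3-\sqrt5}{2}.$$
Below $q^*$, large complete graphs recover every label with probability tending to one. Above $q^*$, the failure probability is bounded away from zero, uniformly over all directed graphs of all sizes. This remains true for any fixed weights that give no neighbor except the anchor more than a constant multiple of an equal share. We also find the threshold of Erdős–Rényi graphs of superlogarithmic degree. On the dense ones, omitting a single term before rounding removes the obstruction.

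## I. INTRODUCTION

Sensors that observe the same targets must agree on which target is which, although their pairwise matches contain errors. Leonardos et al. [1] proposed a very cheap way to reach such an agreement. One sensor fixes its labels, the others repeatedly average the labels suggested by their neighbors, and the limit is rounded to a permutation. They proved that the protocol converges and that it is correct in the absence of noise. In their simulations on complete graphs, it withstood about 40% outliers, whereas a spectral method withstood 80–90%.

One might expect to close this gap by adding sensors, rewiring the network or tuning the weights. We therefore ask how many outliers the protocol tolerates on the best possible sensor graph. The answer is a constant, equal to 37.4% for the 50 targets used in [1], and no graph improves on the complete one.

Throughout, the number of targets is fixed and the errors follow the independent, symmetric model of Section IV. We obtain three results.

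1. We prove that $q^*$ is the optimal tolerance over all directed sensor graphs. The impossibility half assumes nothing about size, degrees or expansion, and it covers all balanced weights (Definition 3.1).
2. We determine the output of the protocol on undirected graphs with comparable, superlogarithmic degrees. In particular, Erdős–Rényi graphs of superlogarithmic degree and vanishing density tolerate no fixed positive fraction of outliers.
3. On complete and dense Erdős–Rényi graphs, a change in the rounding step gives exact recovery at every fixed noise level short of uniformly random matching.

Section II discusses earlier work, and Sections III and IV fix the notation and the model. Section V treats arbitrary graphs, and Section VI treats specific families. Section VII compares the results with the experiments of [1]. Most proofs are in the Appendix.

## II. RELATED WORK

Pachauri et al. [2] introduced the spectral method for permutation synchronization. Ling [3] proved that it is exact on the complete graph when each association is correct with probability at least $C\sqrt{\log(nm)/n}$ and is uniformly random otherwise. Huroyan and Lerman [4] recently proved exact recovery for projected power iterations on Erdős–Rényi graphs. Lerman and Shi [5] analyzed a method based on cycle consistency, and Chen et al. [6] gave information-theoretic limits. Distributed methods other than [1] include [7] and [8]. To our knowledge, no outlier threshold has been proved for the averaging protocol of [1], even on the complete graph. The guarantees in [3], [4] show that the limit we find belongs to the protocol and not to the data.

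The limit of the protocol is a harmonic extension, as in label propagation [9]. Cloninger et al. [10] studied such extensions on connection graphs and related them to mean products of edge matrices along a random walk. We use that representation. Harmonic extensions from few labels are known to form spikes at the labeled vertices [11], and Calder et al. [12] showed that subtracting a constant bias before rounding helps greatly. Our correction is in the same spirit, although the term we remove is a noisy measurement.

We also use the standard leave-one-out device of deleting a vertex to gain independence, as in [3]. Analyses such as [3], [4] control the spectral norm of the whole noise matrix, which needs degrees that grow with the network. A statement about all graphs needs other tools. We use a maximum principle restricted to the event of success, and a Green function bound that does not depend on the number of sensors.

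## III. PRELIMINARIES, NOTATION AND DEFINITIONS

### A. Graphs and Weights

The sensor graph is a digraph without self-loops on $\{1,\dots,n\}$, $n\ge2$. Sensor $i$ hears the set of sensors $\mathcal N_i$, and $d_i=|\mathcal N_i|$. Vertex 1 is the *anchor*, called the distinguished vertex in [1], and $\mathcal V'=\{2,\dots,n\}$. We always assume that the graph is *rooted*, meaning that information can flow from the anchor to every vertex.

Each $i\in\mathcal V'$ has deterministic weights $w_{ij}$, which are positive on $\mathcal N_i$, vanish elsewhere, and sum to one. *Equal weights* are $w_{ij}=1/d_i$. The associated random walk steps from $i$ to $j$ with probability $w_{ij}$ and stops at the anchor, which it reaches almost surely.

**Definition 3.1.** The weights are *$\kappa$-balanced* if $w_{ij}\le\kappa/d_i$ for all $i,j\in\mathcal V'$. They are *$\eta$-diffuse* if $w_{ij}\le\eta$ for all $i,j\in\mathcal V'$.

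Neither condition bounds the weight $w_{i1}$ given to the anchor. Equal weights are 1-balanced on every graph.

### B. Permutations and Rounding

Fix $m\ge2$. An $m\times m$ doubly stochastic matrix is determined by its restriction to $\mathbf 1^\perp$. We use the same letter for a permutation matrix and its restriction, which is orthogonal. For an operator $X$ on $\mathbf 1^\perp$, let $\|X\|$ be its operator norm and put
$$\tau(X)=\frac{\operatorname{tr}X}{m-1},\qquad\text{so that }|\tau(X)|\le\|X\|.$$
If $\Pi$ is doubly stochastic with restriction $X$, then $\langle\sigma,\Pi\rangle=1+(m-1)\tau(\sigma^TX)$ for every $\sigma\in\mathfrak S_m$. We say that $\Pi$, or $X$, *rounds to* $\sigma$ if $\sigma$ is the unique maximizer of $\tau(\sigma^TX)$. This is the assignment step of [1].

**Lemma 3.2.** (a) If $X$ rounds to $I$, then $\|X\|\le m^2\tau(X)$.

(b) If $\sigma,\sigma'\in\mathfrak S_m$, $a>a'\ge0$ and $\|\Delta\|<(a-a')/m$, then $a\sigma+a'\sigma'+\Delta$ rounds to $\sigma$.

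The proof is in Appendix A.

### C. The Consensus Protocol

Let $\widetilde\Pi_{ij}\in\mathfrak S_m$ be the measured associations. The anchor keeps a fixed $\Pi_1\in\mathfrak S_m$, and the other sensors iterate
$$\Pi_i(t+1)=(1-a_i)\Pi_i(t)+a_i\sum_jw_{ij}\widetilde\Pi_{ij}\Pi_j(t),\qquad 0<a_i\le1.\tag{1}$$
Equal weights and $a_i=d_i/(d_i+1)$ give the protocol of [1]. Since the walk is absorbed at the anchor, (1) converges to the unique solution of $\Pi_i=\sum_jw_{ij}\widetilde\Pi_{ij}\Pi_j$, which is doubly stochastic. Each sensor then rounds its limit.

## IV. PROBLEM FORMALIZATION

Let $\Pi_{i0}$ be the true labels. We assume
$$\widetilde\Pi_{ij}=\Pi_{i0}A_{ij}\Pi_{j0}^T,\qquad A_{ji}=A_{ij}^T,$$
where the errors $(A_{ij})_{i<j}$ are independent with a common law $\nu$ on $\mathfrak S_m$. The law is invariant under conjugation, and hence under inversion. Examples are shuffling a random subset of the targets, and replacing the whole association by a uniform permutation with some probability.

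The *outlier fraction* $q$ is the expected fraction of targets moved by $A_{ij}$. By symmetry, on $\mathbf 1^\perp$,
$$\mathbb EA_{ij}=\theta I,\qquad\theta=1-\frac{m}{m-1}\,q.\tag{2}$$
We assume $0<\theta<1$, so the matches are noisy but better than uniformly random. Note that
$$q>q^*\iff\theta<\frac{\sqrt5-1}{2}\iff\theta+\theta^2<1.\tag{3}$$

**Definition 4.1 (Exact recovery).** The event $\mathcal S$ occurs if the limit $\Pi_i$ rounds to $\Pi_{i0}\Pi_{10}^T\Pi_1$ for every $i$.

Let $X_i$ be the restriction of $\Pi_{i0}^T\Pi_i\Pi_1^T\Pi_{10}$ to $\mathbf 1^\perp$. Then
$$X_1=I,\qquad X_i=\sum_jw_{ij}A_{ij}X_j\quad(i\in\mathcal V'),\tag{4}$$
and $\mathcal S$ is the event that every $X_i$ rounds to $I$.

*Remark 1.* Ties count as failures. Breaking them uniformly at random would lower the failure probability by a factor of at most two.

## V. AVERAGING ON ARBITRARY GRAPHS

### A. The Threshold

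**Theorem 5.1.** Fix $m$ and $\nu$ as in Section IV.

(a) If $q<q^*$, then $\mathbb P(\mathcal S)\to1$ as $n\to\infty$ on the complete graph with equal weights.

(b) If $q>q^*$, then for each $\kappa\ge1$ there is $c=c(m,\nu,\kappa)>0$ such that
$$\mathbb P(\mathcal S)\le1-c$$
for every $n\ge2$, every rooted digraph on $n$ vertices, and all $\kappa$-balanced weights.

If each association is replaced by a uniform permutation with probability $1-\theta$, the critical replacement probability is thus $(3-\sqrt5)/2$ for every $m$.

The constant has a simple informal explanation on the complete graph. A sensor receives one vote from its own measurement with the anchor, and that vote may be wrong. The paths of length $k\ge2$ average to a correct vote of weight $\theta^k$. The correct votes win when $\theta^2+\theta^3+\dots>1$, that is, when $\theta+\theta^2>1$. Section VI makes this rigorous and proves part (a).

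That calculation does not prove (b). On a general graph, a walk can cancel an error by retracing an edge. The values $X_i$ can also differ by many orders of magnitude, and rare error-free regions can dominate their means.

### B. Properties of the Limit

For a walk $\gamma=(v_0,\dots,v_r)$, write
$$w(\gamma)=\prod_sw_{v_{s-1}v_s},\qquad A(\gamma)=A_{v_0v_1}\cdots A_{v_{r-1}v_r}.$$
For $j,l\in U\subseteq\mathcal V'$, define the Green function
$$G^U_{jl}=\sum_\gamma w(\gamma)A(\gamma).$$
The sum runs over all walks from $j$ to $l$ inside $U$, including the walk of length zero if $j=l$. It converges absolutely and depends only on the errors inside $U$.

In the next two lemmas, $C$ depends only on $m$ and $\theta$. No relation between $\eta$ and $n$ is assumed.

**Lemma 5.2.** For $\eta$-diffuse weights and all $k\in U\subseteq\mathcal V'$,
$$\mathbb P\Big(\|G^U_{kk}\|>\frac8{1-\theta}\Big)\le C\eta.$$

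Now fix $i\in\mathcal V'$ and let $U=\mathcal V'\setminus\{i\}$. Solving (4) on $U$ gives, for $j\in U$,
$$X_j=Y_j+H_jX_i,\qquad Y_j=\sum_{l\in U}G^U_{jl}w_{l1}A_{l1},\qquad H_j=\sum_{l\in U}G^U_{jl}w_{li}A_{li}.\tag{5}$$
We also set $Y_1=I$ and $H_1=0$. The $Y_j$ do not depend on the errors at $i$. The term $H_jX_i$ is the echo of sensor $i$ at sensor $j$, and the next lemma shows that it is weak.

**Lemma 5.3.** For $\eta$-diffuse weights, $\mathbb E\|H_j\|\le C\sqrt\eta$ for all $i\in\mathcal V'$ and $j\ne i$.

The lemmas are proved in Appendices B and C. They lead to the core of Theorem 5.1.

**Theorem 5.4.** If $\theta+\theta^2<1$, there are $\eta_0,\delta_0>0$, depending only on $m$ and $\theta$, such that $\mathbb P(\mathcal S)\le1-\delta_0$ for every rooted digraph with $\eta_0$-diffuse weights.

The proof, in Appendix D, tracks the trace that a sensor loses on its incoming edges. On $\mathcal S$ this loss is nonnegative, so atypical outcomes can be discarded when bounding it from below. A maximum principle finds a neighbor $i$ of the anchor whose mean loss on $\mathcal S$ is at most $w_{i1}$. To outvote its own anchor measurement, that sensor needs an incoming trace of about $(1+1/\theta)w_{i1}$ or more, and it loses a fraction $1-\theta$ of this. Hence reliable recovery requires $(1-\theta)(1+1/\theta)\le1$.

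*Proof of Theorem 5.1(b).* If the weights are $\eta_0$-diffuse, apply Theorem 5.4. Otherwise some $i\in\mathcal V'$ has $d_i<\kappa/\eta_0$. Choose $\sigma\ne I$ with $\nu(\sigma)>0$. With probability at least $\nu(\sigma)^{\kappa/\eta_0}$, we have $A_{ij}=\sigma$ for all $j\in\mathcal N_i$. If all these $X_j$ round to $I$, then $X_i=\sigma\sum_jw_{ij}X_j$ rounds to $\sigma$. So $\mathcal S$ fails on this event. ∎

*Remark 2.* Part (b) cannot be strengthened to $\mathbb P(\mathcal S)\to0$. Suppose $\nu(I)>0$. Take layers of sizes $k^5$, $k=1,2,\dots$, and let each sensor hear the whole preceding layer with equal weights. With positive probability the first $k_0$ layers have no errors.

For $k>k_0$, condition on the earlier layers and apply Hoeffding's inequality. Except with probability $O(k^5e^{-\Omega(k)})$, every $\theta^{-1}X_i$ in layer $k$ is within $k^{-2}\max_j\|X_j\|$ of the average of the $X_j$, where $j$ ranges over layer $k-1$. Both bounds are summable. For large $k_0$, with conditional probability at least $1/2$, we get $\|\theta^{k_0-k}X_i-I\|<1/m$ in all later layers. So $\mathbb P(\mathcal S)$ stays bounded below as layers are added.

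## VI. AVERAGING ON NEARLY REGULAR GRAPHS

In this section the graph is undirected and connected, and the weights are equal. Let $e_i=1$ if $i$ is adjacent to the anchor, and $e_i=0$ otherwise. Let $h_i$ be the mean of $\theta^T$, where $T$ is the number of steps that the walk from $i$ takes to reach the anchor. For $i\in\mathcal V'$,
$$d_ih_i=\theta e_i+s_i,\qquad\text{where }s_i=\theta\sum_{j\in\mathcal N_i\setminus\{1\}}h_j.\tag{6}$$

**Theorem 6.1.** Fix $m$, $\nu$ and $\kappa$. Suppose that all degrees lie in $[d,\kappa d]$ and that $d/\log n\to\infty$. Then, with probability tending to one,
$$\max_{i\in\mathcal V'}\big\|d_iX_i-e_iA_{i1}-s_iI\big\|\le C\sqrt{\frac{\log n}{d}},$$
where $C$ depends only on $m$, $\theta$ and $\kappa$.

The proof is in Appendix E. At each sensor, all errors average out except the one on its own edge to the anchor.

**Corollary 6.2.** Suppose that $d/\log n\to\infty$, that all degrees are $(1+o(1))d$, and that $|\mathcal N_i\cap\mathcal N_1|=(\alpha+o(1))d$ for $i\in\mathcal V'$. Here $\alpha\in[0,1]$ is fixed and the estimates are uniform. Put
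$$\theta_\alpha=\frac{2}{1+\sqrt{1+4\alpha}}.$$
The following statements hold with probability tending to one.

(a) If $\theta>\theta_\alpha$, recovery is exact.

(b) If $\theta<\theta_\alpha$, every neighbor $i$ of the anchor outputs its raw measurement $\widetilde\Pi_{i1}\Pi_1$, and recovery fails.

(c) If $\alpha>0$, then for every fixed $\theta>0$ recovery is exact when each $i\in\mathcal V'$ rounds
$$\sum_{j\in\mathcal N_i\setminus\{1\}}\widetilde\Pi_{ij}\Pi_j\tag{7}$$
in place of its limit $\Pi_i$.

*Proof.* By (6),
$$s_i=\theta\sum_{j\in\mathcal N_i\setminus\{1\}}\frac{\theta e_j+s_j}{d_j}=\alpha\theta^2+o(1)+\theta\sum_{j\in\mathcal N_i\setminus\{1\}}\frac{s_j}{d_j}.$$
The coefficients $1/d_j$ in the last sum add up to $1+o(1)$. Applying this identity to the largest and the smallest $s_i$ shows that $s_i\to\alpha\theta^2/(1-\theta)$ uniformly. This limit is above one if $\theta>\theta_\alpha$ and below one if $\theta<\theta_\alpha$.

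Theorem 6.1 and Lemma 3.2(b) now give the outputs claimed in (a) and (b). In (b), all the raw measurements are correct only with probability $\nu(I)^{d_1}\to0$. In (c), the matrix (7) corresponds to $d_iX_i-e_iA_{i1}=s_iI+o(1)$, which rounds to $I$. ∎

The complete graph has $\alpha=1$, which proves Theorem 5.1(a). By Chernoff bounds, the corollary also applies to Erdős–Rényi graphs with edge probability $p_n\to\alpha$ and $np_n/\log n\to\infty$. Since $\theta_0=1$, those of vanishing density fail for every fixed $q>0$.

*Remark 3.* Rule (7) needs no extra communication, because sensor $i$ already forms its terms in (1). The anchor measurements are still used during the iteration and are dropped only for rounding.

## VII. COMPARISON WITH EXPERIMENTS

We ran no new experiments. For the value $m=50$ used in [1], Corollary 6.2 gives the following limiting outlier tolerances.

| Sensor graph | Original rounding | Rule (7) |
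|---|---|---|
| Complete | 37.4% | 98% |
| Erdős–Rényi, density $1/2$ | 26.3% | 98% |

Here 98% is the outlier fraction of a uniformly random matching. The value 37.4% agrees with the roughly 40% reported in [1] for complete graphs, and accuracy there also fell when half of the edges were removed. Those simulations use at most 100 sensors, so this is only a consistency check of our asymptotic results.

## VIII. CONCLUSIONS AND FUTURE WORK

For a fixed number of targets and independent symmetric errors, the best outlier tolerance of the averaging protocol over all graphs and balanced weights is $\frac{m-1}{m}\cdot\frac{3-\sqrt5}{2}$. On complete and dense random graphs, the obstruction is a single measurement at each neighbor of the anchor, and rule (7) removes it.

We have not treated the critical case $q=q^*$ or a growing number of targets. We have also not proved Theorem 5.1(b) with a constant independent of $\kappa$, which would cover completely arbitrary weights. We expect that statement to be true.

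## IX. APPENDIX

### A. Proof of Lemma 3.2

(a) Note that $X\ne0$. Extend $X$ by zero on $\mathbf 1$. Then $\mathbf 1\mathbf 1^T/m+X/(m\|X\|)$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. Hence
$$\tau(X)=\max_\sigma\tau(\sigma^TX)\ge\frac{\tau(X^TX)}{m\|X\|}\ge\frac{\|X\|}{m^2}.$$

(b) The quantity $\rho(\pi,\sigma)=1-\tau(\pi^T\sigma)$ is the Hamming distance divided by $m-1$. It is at least $2/(m-1)$ for $\pi\ne\sigma$. By the triangle inequality, the score of $\sigma$ exceeds that of $\pi$ by at least $(a-a')\rho(\pi,\sigma)-2\|\Delta\|>0$. ∎

### B. Proof of Lemma 5.2

Fix $k\in U$ and put $U'=U\setminus\{k\}$. The indices $j,l$ range over $U'$. Let $p_j(v)$ be the probability that the walk from $v\in U'$ first leaves $U'$ by the step $j\to k$. Then $\sum_jp_j(v)\le1$. Define
$$Q_{jl}=w_{kj}G^{U'}_{jl}w_{lk},\qquad B_j=A_{kj}-\theta I,\qquad t_j=w_{jk}\|G^{U'}_{jj}\|.$$
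Each $A(\gamma)$ is orthogonal, so
$$\sum_l\|Q_{jl}\|\le w_{kj},\qquad\|Q_{jj}\|=w_{kj}t_j,\qquad t_j\le p_j(j)\le1.\tag{8}$$
Splitting a walk at its returns to $k$ gives $G^U_{kk}=\sum_{r\ge0}R^r$, where
$$R=\sum_{j,l}A_{kj}Q_{jl}A_{lk}=\sum_jA_{kj}Q_{jj}A_{jk}+\theta\sum_{j\ne l}Q_{jl}A_{lk}+F,\qquad F=\sum_{j\ne l}B_jQ_{jl}A_{lk}.$$
With $z=\sum_jw_{kj}t_j$, it follows from (8) that
$$\|R\|\le z+\theta(1-z)+\|F\|.\tag{9}$$

*Step 1: the fluctuation $F$.* Condition on the errors inside $U'$, which fixes all the $Q_{jl}$. The $B_j$ are independent and centered, with $\|B_j\|\le2$, and
$$F=\theta\sum_jB_j\sum_{l\ne j}Q_{jl}+\sum_{j<l}\big(B_jQ_{jl}B_l^T+B_lQ_{lj}B_j^T\big).$$
The terms are indexed by distinct sets $\{j\}$ and $\{j,l\}$, and each is linear in every $B$ that it contains. They are therefore orthogonal for the mean Frobenius inner product. Using $\|\cdot\|^2\le\|\cdot\|_F^2\le m\|\cdot\|^2$ and $\sum_jw_{kj}^2\le\eta$, we obtain
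$$\mathbb E\|F\|^2\le m\Big(4\sum_jw_{kj}^2+32\sum_{j\ne l}\|Q_{jl}\|^2\Big)\le36m\eta.\tag{10}$$

*Step 2: the retraced edges.* Put $M=8/(1-\theta)$ and $C_1=16+36mM^2$. If $C_1\eta>1/16$, the lemma is trivial with $C=16C_1$. Otherwise we prove
$$\mathbb P(\|G^U_{kk}\|>M)\le C_1\eta$$
by induction on $|U|$. For $|U|=1$ we have $G^U_{kk}=I$.

For the inductive step, consider the sets
$$U_j=\{v\in U':p_j(v)>1/2\}.$$
They are deterministic and pairwise disjoint. If $j\notin U_j$, then $t_j\le1/2$ by (8). If $j\in U_j$, then by the strong Markov property, the walk from $j$ has probability at most $1/2$ of visiting $U'\setminus U_j$ and then first leaving $U'$ by the step $j\to k$. Hence in this case
$$t_j\le\tfrac12+\eta\,\|G^{U_j}_{jj}\|.$$

Let $\xi_j$ be the indicator that $j\in U_j$ and $\|G^{U_j}_{jj}\|>M$. Since $\eta M\le1/16$ and $t_j\le1$, we always have $t_j\le9/16+\xi_j$. The $\xi_j$ are independent because the $U_j$ are disjoint, and $\mathbb E\xi_j\le1/16$ by induction. So $\sum_jw_{kj}\xi_j$ has mean at most $1/16$ and variance at most $\eta/4$. By Chebyshev's inequality, it exceeds $3/16$ with probability at most $16\eta$. Therefore $\mathbb P(z>3/4)\le16\eta$.

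By (10), $\mathbb P(\|F\|>1/M)\le36mM^2\eta$. Outside these two events, (9) gives
$$\|R\|\le1-\frac{1-\theta}4+\frac1M=1-\frac1M,$$
and so $\|G^U_{kk}\|\le M$. This closes the induction. ∎

### C. Proof of Lemma 5.3

We may assume $\eta\le1$. Let $U=\mathcal V'\setminus\{i\}$, fix $k\in U$, and keep the notation of Appendix B. Each $\|H_j\|$ is bounded by a hitting probability, and hence by one.

For $j\in U'$, put $H_j'=\sum_lG^{U'}_{jl}w_{li}A_{li}$. This also has norm at most one, and it does not depend on the errors at $k$. Splitting walks at the first step and at the first visit to $k$, respectively, gives
$$H_k=w_{ki}A_{ki}+\sum_jw_{kj}A_{kj}H_j,\qquad H_j=H_j'+\sum_lG^{U'}_{jl}w_{lk}A_{lk}H_k.$$
Substituting $A_{kj}=\theta I+B_j$, we get
$$H_k=w_{ki}A_{ki}+\theta\sum_jw_{kj}H_j+\sum_jw_{kj}B_jH_j'+\Big(F+\sum_jB_jQ_{jj}A_{jk}\Big)H_k.$$

The first term has norm at most $\eta$. Given the $H_j'$, the third is a sum of independent centered matrices, and its mean squared norm is at most $4m\eta$. Lemma 5.2 gives $\mathbb Et_j\le(M+C)\eta$. Together with (8) and (10), this shows that the last term has mean norm $O(\sqrt\eta)$. Hence
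$$\mathbb E\|H_k\|\le\theta\max_{j\in U}\mathbb E\|H_j\|+O(\sqrt\eta).$$
Taking the maximum over $k$ and using $\theta<1$ completes the proof. ∎

### D. Proof of Theorem 5.4

Put $K=m^2$. Choose $\varepsilon>0$ so small that $\varepsilon'=12K\varepsilon$ satisfies $\varepsilon'<1-\theta$ and
$$(1-\varepsilon)(1-\theta-\varepsilon')\,\frac{1-\theta^2}{\theta(1-\theta)+\varepsilon'}>1.\tag{11}$$
This is possible because the left side tends to $(1-\theta^2)/\theta>1$ as $\varepsilon\to0$. Set $\delta_0=\varepsilon^2/2$. Choose $\eta_0$ with $C\sqrt{\eta_0}\le\varepsilon^3/2$, where $C$ is the constant of Lemma 5.3. Suppose for a contradiction that $\mathbb P(\mathcal S)>1-\delta_0$.

*Step 1: a sensor with small loss.* For $i\in\mathcal V'$, define
$$D_i=\sum_jw_{ij}\tau\big((I-A_{ij})X_j\big)=\sum_jw_{ij}\tau(X_j)-\tau(X_i).$$
On $\mathcal S$ each $X_j$ rounds to $I$, so $D_i\ge0$. Let $u_j=\mathbb E[1_{\mathcal S}\tau(X_j)]$. Then $u_j\ge0$ by Lemma 3.2(a), $u_1\le1$, and
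$$0\le\mathbb E[1_{\mathcal S}D_i]=\sum_jw_{ij}u_j-u_i.$$
If $i$ maximizes $u$ over $\mathcal V'$ and $w_{i1}=0$, then every $j\in\mathcal N_i$ is also a maximizer. Since the graph is rooted, some maximizer $i$ has $b:=w_{i1}>0$. Fix this $i$. Then
$$\mathbb E[1_{\mathcal S}D_i]\le b+(1-b)u_i-u_i\le b.\tag{12}$$

*Step 2: removing the echo.* Use the decomposition (5) at $i$. Let $\mathcal F$ be generated by the errors on the pairs that do not contain $i$. The quantities
$$\lambda=\sum_jw_{ij}\tau(Y_j),\qquad\ell=\sum_jw_{ij}\|Y_j\|$$
are $\mathcal F$-measurable. Here and below, $j$ ranges over $\mathcal N_i$, including the anchor. Define
$$\mathcal B=\mathcal S\cap\Big\{\sum_jw_{ij}\|H_j\|\le\varepsilon\Big\},\qquad\Gamma=\{\mathbb P(\mathcal B\mid\mathcal F)\ge1-\varepsilon\}.$$
Lemma 5.3 and Markov's inequality give $\mathbb P(\mathcal B^c)\le\varepsilon^2$, and hence $\mathbb P(\Gamma)\ge1-\varepsilon$.

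On $\mathcal B$, equations (4) and (5) give $\|X_i\|\le\ell+\varepsilon\|X_i\|$. Thus $\|X_i\|\le2\ell$ and
$$\sum_jw_{ij}\|X_j-Y_j\|\le2\varepsilon\ell.\tag{13}$$
Together with Lemma 3.2(a), this yields $\ell\le K\lambda+2(K+1)\varepsilon\ell$. Since $\varepsilon<1/(12K)$, we obtain $\ell\le2K\lambda$ on $\mathcal B$. This last inequality is $\mathcal F$-measurable, so it holds almost surely on $\Gamma$.

Let $T_j$ be any random operators with $\|T_j\|\le2$. Write $\Lambda(X)=\sum_jw_{ij}\tau(T_jX_j)$, and define $\Lambda(Y)$ in the same way. By (13), $|\Lambda(X)-\Lambda(Y)|\le4\varepsilon\ell$ on $\mathcal B$. Also $|\Lambda(Y)|\le2\ell$ everywhere. Hence, on $\Gamma$,
$$\big|\mathbb E[1_{\mathcal B}\Lambda(X)\mid\mathcal F]-\mathbb E[\Lambda(Y)\mid\mathcal F]\big|\le6\varepsilon\ell\le\varepsilon'\lambda.\tag{14}$$

*Step 3: outvoting the anchor measurement.* Take $T_j=(I-A_{i1}^T)A_{ij}$. By (4), $\Lambda(X)=\tau(X_i)-\tau(A_{i1}^TX_i)$, which is nonnegative on $\mathcal S$.

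The $T_j$ are independent of $\mathcal F$. Their means are $\mathbb ET_1=-(1-\theta)I$ and $\mathbb ET_j=\theta(1-\theta)I$ for $j\ne1$. Therefore
$$\mathbb E[\Lambda(Y)\mid\mathcal F]=\theta(1-\theta)(\lambda-b)-(1-\theta)b=\theta(1-\theta)\lambda-(1-\theta^2)b.$$
By (14), this is at least $-\varepsilon'\lambda$ on $\Gamma$. So on $\Gamma$,
$$\lambda\ge\frac{(1-\theta^2)\,b}{\theta(1-\theta)+\varepsilon'}.\tag{15}$$

*Step 4: the resulting loss.* Now take $T_j=I-A_{ij}$. Then $\Lambda(X)=D_i$ and $\mathbb E[\Lambda(Y)\mid\mathcal F]=(1-\theta)\lambda$. By (14), on $\Gamma$,
$$\mathbb E[1_{\mathcal B}D_i\mid\mathcal F]\ge(1-\theta-\varepsilon')\lambda.$$
Since $D_i\ge0$ on $\mathcal S\supseteq\mathcal B$, inequalities (15) and (11) give
$$\mathbb E[1_{\mathcal S}D_i]\ge\mathbb E[1_\Gamma1_{\mathcal B}D_i]\ge(1-\varepsilon)(1-\theta-\varepsilon')\frac{(1-\theta^2)\,b}{\theta(1-\theta)+\varepsilon'}>b.$$
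This contradicts (12). ∎

### E. Proof of Theorem 6.1

All indices range over $\mathcal V'$, and $C$ may change from line to line. Applying (6) at the largest $h_i$ gives $\max_ih_i\le\theta/((1-\theta)d)$. Summing (6) over $i$ gives $\sum_id_ih_i\le\theta d_1/(1-\theta)$. Therefore
$$\sum_id_ih_i^2\le C,\qquad\sum_ih_i^2\le C/d.\tag{16}$$

Put $\overline X_i=(e_iA_{i1}+s_iI)/d_i$. It has mean $h_iI$ and norm at most $h_i/\theta$. By (4), the difference $\Delta_i=X_i-\overline X_i$ satisfies
$$d_i\Delta_i=\sum_{j\in\mathcal N_i\setminus\{1\}}A_{ij}\Delta_j+Z_i,\qquad Z_i=\sum_{j\in\mathcal N_i\setminus\{1\}}\big(A_{ij}\overline X_j-\theta h_jI\big).\tag{17}$$
For fixed $i$, the terms of $Z_i$ are independent and centered, with norms at most $2h_j/\theta$. By (16), $\mathbb E\sum_i\|Z_i\|_F^2\le C$. Markov's inequality and an entrywise application of Hoeffding's inequality show that, with probability tending to one,
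$$\sum_i\|Z_i\|_F^2\le\log n,\qquad\max_i\|Z_i\|\le C\sqrt{(\log n)/d}.\tag{18}$$

Let $\mathbf N$ be the symmetric block matrix with blocks $A_{ij}/\sqrt{d_id_j}$ on the edges inside $\mathcal V'$, and zero blocks elsewhere. A normalized adjacency matrix has norm at most one, so $\|\mathbb E\mathbf N\|\le\theta$.

We use the matrix Bernstein inequality [13]. If $S_e$ are independent, centered, symmetric $r\times r$ matrices with $\|S_e\|\le L$ and $\|\sum_e\mathbb ES_e^2\|\le v$, then
$$\mathbb P\Big(\big\|\sum_eS_e\big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).$$
It applies to $\mathbf N-\mathbb E\mathbf N$ with one summand per edge, $L=2/d$, $v=4/d$ and $r\le nm$. Since $d/\log n\to\infty$, we get $\|\mathbf N\|\le(1+\theta)/2$ with probability tending to one.

Equation (17) says that $I-\mathbf N$ maps $(\sqrt{d_i}\,\Delta_i)_i$ to $(Z_i/\sqrt{d_i})_i$. By (18), it follows that $\sum_i\|\Delta_i\|_F^2\le C(\log n)/d^2$. Applying the Cauchy–Schwarz inequality in (17) now gives, for every $i$,
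$$\|d_i\Delta_i\|\le\sqrt{\kappa d}\,\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}+\|Z_i\|\le C\sqrt{\frac{\log n}{d}}.\qquad∎$$
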